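\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal P_{\rm sym}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{How Much Trimming Does the Nadaraya--Watson Estimator Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trimmed Nadaraya--Watson estimator of Dhar, Jha and Rakhshit discards part of the sample once and smooths the rest in the ordinary way. We ask how many observations a procedure of this form has to discard. For a H\"older regression function, responses with $p\ge2$ moments and $m$ adversarially replaced observations, we determine the best sup-norm rate attainable with $k$ deletions, for all $m\le k\le cn$ and with no logarithmic gap. Under finite variance, the minimax rate is attainable if and only if $k-m+1$ is at least of order $M/(m+\log n)$, where $M$ is the number of smoothing windows. An explicit rule achieves this, and on clean data it leaves the estimate at any given point unchanged with probability tending to one. For symmetric errors there is a transition at $k=2m$: symmetry is of no help with $(2-\eta)m$ deletions, and can be fully exploited against the outliers with $(2+\eta)m$.
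\end{abstract}

\section{Introduction}

Consider independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair $(X,Y)\in[0,1]^d\times\mathbb R$ with
\begin{equation}\label{model}
Y=g(X)+e,\qquad E(e\mid X)=0 .
\end{equation}
The errors may have heavy tails, and up to $m$ pairs may have been replaced by arbitrary values. The aim is to estimate $g$ uniformly on $[0,1]^d$.

The estimator of Nadaraya (1964) and Watson (1964) is sensitive to both difficulties. One outlier can move it arbitrarily far, and its usual uniform rate is proved under more than two moments (Einmahl and Mason, 2005). Most remedies change the smoother. They include local M- and L-estimators (H\"ardle, 1984; Boente and Fraiman, 1994), local medians (Du et al., 2018) and medians of means (Ben-Hamou and Guyader, 2023; Lovas and Tukora, 2026). Against adversarial outliers, Zhao and Wan (2024) showed that a local Huber estimator is optimal in sup-norm, up to logarithms, for sub-exponential errors. Moradi et al.\ (2025) studied smoothing splines, and Li and Neykov (2026) found $L_2$ rates under finite variance.

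Dhar, Jha and Rakhshit (2019) keep the smoother and change the sample. They delete the $2[n\alpha]$ observations with the most extreme covariates and apply the Nadaraya--Watson formula to the rest. What is attractive in this proposal is that one retained sample serves every point $x$, so that the result is an ordinary kernel estimate together with a list of rejected observations. Their particular list does not protect against outlying responses (see Section~\ref{sec:bp}). It does raise a question: if the list may be chosen in any way, how long must it be?

Deleting points and averaging the rest is a standard method in robust mean estimation; see Steinhardt et al.\ (2018) and Diakonikolas and Kane (2023). Dunagan and Vempala (2004) counted the deletions needed to remove directional outliers from a point set. In regression, one list has to serve a growing number $M$ of windows, and any one of them may contain all the outliers. Trimming $m+\log n$ points in each window uses $(m+\log n)M$ deletions. As far as we know, the necessary number has not been studied.

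This article makes three contributions. First, we give a deletion rule that does not use the bandwidth, the kernel or $m$, and we bound its error for all bandwidths and all $m$ at once. Second, we find the best rate attainable with $k$ deletions. Under finite variance, $m+O(M/(m+\log n))$ deletions give the minimax rate, and the second term has the smallest possible order. Third, we solve the same problem for symmetric errors, as assumed by Dhar et al.\ (2019). Their budget of two deletions per outlier turns out to be the critical one.

The main difficulty is in the third part. An adversary can do harm by removing genuine observations as well as by inserting false ones, and deletion cannot bring an observation back. We show that for symmetric errors any $m$ removals can be cancelled by $m$ further removals, in all windows simultaneously (Lemma~\ref{cancel}).

Section 2 defines the estimator and Section 3 gives the rates. Section 4 treats the breakdown point, Section 5 works out examples, and Section 6 has concluding remarks. The proofs for Section 3 are in the Appendix.

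\section{Proposed Estimator}

We observe $(X_i',Y_i')\in[0,1]^d\times\mathbb R$, $i\le n$, where $(X_i',Y_i')=(X_i,Y_i)$ except for $i$ in a set $O$ with $|O|\le m$. An adversary chooses $O$ and the new values, possibly at random, after seeing the clean sample. For $S\subset\{1,\ldots,n\}$ put
\begin{equation}\label{est}
\hat g_{S,h}(x)=\argmin_\theta\sum_{i\in S}K\Big(\frac{X_i'-x}{h}\Big)(Y_i'-\theta)^2
=\frac{\sum_{i\in S}K((X_i'-x)/h)\,Y_i'}{\sum_{i\in S}K((X_i'-x)/h)} .
\end{equation}
The error $\|\hat g_{S,h}-g\|_\infty$ is taken to be infinite if the denominator vanishes somewhere on $[0,1]^d$. With $\|\cdot\|$ the maximum norm, a \emph{window} is a set $W(x,h)=\{z\in[0,1]^d:\|z-x\|\le h\}$. Throughout,
\[
N=nh^d,\qquad H_n=\{h\le 1/8:\ nh^d\ge\log^2n\}.
\]
A \emph{$k$-deletion estimator} selects, from the observed sample, a bandwidth $h\in H_n$ and a set $S$ with $|S|\ge n-k$, and returns $\hat g_{S,h}$.

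Our choice of $S$ uses an exponent $p\ge2$ with $E(|Y|^p\mid X)\le1$, an upper bound $f_1$ on the density of $X$, and a trimming proportion $\alpha\in(0,1)$. Put
\[
u_j=2^j\alpha,\qquad t_j=u_j^{-1/p},\qquad q=1-1/p,
\]
and let $J$ be the first index with $u_J\ge1$. We define disjoint \emph{boxes}, each with a capacity.
\begin{itemize}
\item Level $0$ has the single box $[0,1]^d\times\{|y|>t_0\}$, with capacity $0$.
\item For $1\le j\le J$, divide $[0,1]^d$ into $\lceil(nu_j/j)^{1/d}\rceil^d$ congruent cubes $A$. The boxes of level $j$ are the sets $A\times\{t_j<|y|\le t_{j-1}\}$, with capacity $\kappa_j=\lceil4f_1j\rceil$.
\end{itemize}
In each box that holds more observations than its capacity, delete the excess, taking the largest $|y|$ first and breaking ties by index. Let $S_\alpha$ be the set that remains. The proposed estimator is $\hat g_{\alpha,h}=\hat g_{S_\alpha,h}$.

Level $0$ is ordinary truncation, and by itself it is wasteful. If $m$ outliers are placed just below $t_0$, they move the estimate by about $mt_0/N$. Reducing this to $(m/N)^q$ requires $\alpha\ge m/N$, and then about $mh^{-d}$ clean observations may be lost. The other levels avoid this loss by keeping large responses when they are scattered and deleting them when they cluster.

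\section{Uniform Rate of Convergence of $\hat g_{\alpha,h}$}

\noindent{\bf Assumptions:}
\begin{itemize}
\item[(A1)] $X$ has a density $f$ with $f_0\le f\le f_1$ on $[0,1]^d$, where $0<f_0\le1\le f_1$.
\item[(A2)] $|g(x)-g(z)|\le\|x-z\|^\beta$, where $0<\beta\le1$.
\item[(A3)] $E(|Y|^p\mid X)\le1$, where $2\le p<\infty$.
\item[(A4)] $K(z)=\prod_{l=1}^dK_1(z_l)$, where $K_1$ is even, non-increasing on $[0,\infty)$ and zero outside $[-1,1]$, with $K_1(0)=1$ and $K_1(1/2)>0$.
\end{itemize}
Condition (A4) is always in force, and it covers the Epanechnikov kernel. Let $\cP$ be the class of laws satisfying (A1)--(A3). Let $\cS$ be the subclass in which $e$ is conditionally symmetric given $X$. The constants $c,C>0$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $d,\beta,p,f_0,f_1,K$. We assume that $n$ exceeds a constant of the same kind.

\begin{theorem}\label{T1}
Assume (A1)--(A4) and $\alpha\le c$.

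(i) The rule deletes at most $m+D$ observations, where $D$ is the number it would delete from the clean sample, and $ED\le2n\alpha$.

(ii) With probability at least $1-3/n$, simultaneously for all $h\in H_n$, all $m\le cN$ and all replacements of at most $m$ observations,
\[
\|\hat g_{\alpha,h}-g\|_\infty\le h^\beta+C\Big\{\sqrt{\frac{\log n}{N}}+\Big(\frac mN\Big)^q+\frac{\alpha^{-1/p}}{N}+\alpha^q\Big\}.
\]
\end{theorem}

The last two terms are the costs of keeping and of deleting rare large responses. No single retained set can improve on both. To see this, let $Y$ be independent of $X$, equal to $\alpha^{-1/p}$ with probability $\alpha$ and to $0$ otherwise, so that $g\equiv\alpha^q$. If $S$ contains no non-zero response, the error is at least $\alpha^q$ at every bandwidth. If it contains one, then on the event of Fact A in the Appendix the error is at least $c\alpha^{-1/p}/N-\alpha^q$ for every $h\in H_n$.

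\subsection{The Best Rate with $k$ Deletions}

Let $R_n(k,m;\cP)$ be the infimum of the numbers $r$ for which some $k$-deletion estimator has $P(\|\hat g-g\|_\infty>r)\le1/4$ for every law in $\cP$ and every adversary. Let $R_n^*(m;\cP)$ be the same quantity when all estimators are allowed. The definitions for $\cS$ are analogous. For integers $s\ge0$ put
\begin{gather*}
r_0=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}},\qquad
r_1=\Big(\frac mn\Big)^{\frac{\beta}{\beta+d}},\qquad
r_2=\Big(\frac mn\Big)^{\frac{\beta q}{\beta+dq}},\\
a_s=\big\{n^{-q}(s+1)^{-1/p}\big\}^{\frac{\beta}{\beta+d}} .
\end{gather*}

\begin{theorem}\label{T2}
For all $0\le m\le k\le cn$,
\[
R_n(k,m;\cP)\asymp r_0+r_2+a_{k-m},\qquad\text{whereas}\qquad R_n^*(m;\cP)\asymp r_0+r_2 .
\]
Both rates are attained by $\hat g_{\alpha,h}$ with suitable non-random $\alpha$ and $h$.
\end{theorem}

The unrestricted rate serves as a benchmark, and its lower bound follows by familiar arguments. The new term is $a_{k-m}$, which is the price of a limited budget. Let $h$ be the minimax bandwidth, given by $h^\beta=r_0+r_2$. Then $k$ deletions suffice for the minimax rate exactly when $k-m+1\gtrsim n(Nh^\beta)^{-p}$. For $p=2$ we have $Nh^{2\beta}\asymp m+\log n$, and the condition becomes
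\begin{equation}\label{budget}
k-m+1\gtrsim\frac{h^{-d}}{m+\log n}.
\end{equation}
On clean data this is one deletion for every $\log n$ windows.

For symmetric errors, and $0\le s\le k-m$, define
\[
\theta_s=\frac{(2m-k+s)_+}{m}\in[0,1],\qquad b_s=\theta_s^{\frac{\beta}{\beta+dq}}\,r_2,
\]
with $\theta_s=0$ if $m=0$.

\begin{theorem}\label{T3}
For all $0\le m\le k\le cn$,
\[
R_n(k,m;\cS)\asymp r_0+r_1+\min_{0\le s\le k-m}\max(a_s,b_s),
\]
whereas $R_n^*(m;\cS)\asymp r_0+r_1$.
\end{theorem}

The formula describes how the budget is spent. Of the $k$ deletions, $m$ remove the inserted points and $s$ control the heavy tails. The others cancel the loss of the replaced points, and $\theta_s$ is the fraction of that loss which is left. In particular, for fixed $\eta\in(0,1)$ and with constants depending on $\eta$,
\[
R_n(k,m;\cS)\asymp
\begin{cases}
r_0+r_2+a_{k-m}, & m\le k\le(2-\eta)m,\\
r_0+r_1+a_k, & (2+\eta)m\le k\le cn .
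\end{cases}
\]
In the first case $\theta_s\ge\eta$ for every $s$, and the rate is the same as without symmetry. In the second case one takes $s=k-2m$, and the outliers cost no more than they cost the best unrestricted estimator. It is known that symmetry helps M-estimators (see, e.g., Novikov et al., 2023). Theorem~\ref{T3} gives the number of deletions at which it starts to help a plain average.

\subsection{Asymptotic Efficiency of $\hat g_{\alpha,h}(x_0)$}

Let $h_*=r_0^{1/\beta}$, $N_*=nh_*^d$ and $\alpha=(N_*\log n)^{-p/2}$. For $h\ge h_*$, the last two terms in Theorem~\ref{T1} are at most $r_0$. Hence the one set $S_\alpha$, computed without knowing $m$, gives the minimax rate $r_0+r_2$ for every $m\le cn$. Only the bandwidth has to change with $m$.

On clean data, Lemma~\ref{boxes}(i) gives, for every $x_0$ and every $h\le h_*$,
\[
P\{\text{some observation in }W(x_0,h)\text{ is deleted}\}\le2^{d+1}f_1\alpha N\le C/\log n .
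\]
So $\hat g_{\alpha,h}(x_0)$ equals the untrimmed estimator with probability tending to one. Whenever the latter has a limit law, the former has the same one, and the asymptotic relative efficiency is $1$. This holds without symmetry.

\section{Breakdown Point}\label{sec:bp}

The finite sample breakdown point at $x_0$ is the smallest fraction of observations whose replacement can make the estimate at $x_0$ arbitrarily large in absolute value.

\begin{theorem}\label{BP}
(i) Every $k$-deletion estimator with $k<n$ has breakdown point at most $(k+1)/n$ at every $x_0$. In particular, $R_n(k,m;\cS)=R_n(k,m;\cP)=\infty$ for $k<m$.

(ii) If $S$ and $h$ depend only on the covariates, the breakdown point is $1/n$ at every $x_0$ where the estimator is defined.
\end{theorem}

\begin{proof}
(i) Replace $k+1$ observations by $(x_0,y)$, where $y>n\max_i|Y_i|$. At least one of them is retained, with weight $1$, and all weights lie in $[0,1]$. The estimate is therefore at least $y/n-\max_i|Y_i|$.

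(ii) Some retained observation has positive weight at $x_0$. Changing its response alone does not change $S$ or the weights, and the estimate is a non-constant affine function of that response.
\end{proof}

Part (ii) applies to the estimator of Dhar et al.\ (2019). Their Theorem 4.1 states the value $[n\alpha]/n$, but its proof considers only replacements whose covariates are also extreme, and the value does not hold for general replacements. Part (i) is sharp, since by Theorem~\ref{T2} a budget of exactly $k=m$ gives uniform consistency whenever $m=o(n)$.

\section{Examples}

\noindent{\bf Example 1: finite variance, no outliers.} Let $d=\beta=1$, $p=2$ and $m=0$. The best rate with $k$ deletions is
\[
(\log n/n)^{1/3}+\{n(k+1)\}^{-1/4}.
\]
Without trimming it is $n^{-1/4}$. The minimax rate is reached when $k$ is of order $n^{1/3}(\log n)^{-4/3}$, and not earlier.

\medskip
\noindent{\bf Example 2: when no trimming is needed.} For $m=k=0$, the minimax rate is attained if and only if $p\ge2+d/\beta$. This is the moment condition under which Chen and Christensen (2015) obtained the optimal uniform rate for series estimators.

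\medskip
\noindent{\bf Example 3: the transition at $k=2m$.} Let $d=\beta=1$, $p=2$ and $m=[n^{1/3}]$. Then $a_s=\{n(s+1)\}^{-1/4}$ and $b_s\asymp\theta_s^{2/3}n^{-2/9}$, which gives the following rates.
\begin{center}
\begin{tabular}{lcc}
\hline
Budget & General errors & Symmetric errors\\
\hline
$k<m$ & $\infty$ & $\infty$\\
$m\le k\le(2-\eta)m$ & $n^{-2/9}$ & $n^{-2/9}$\\
$k=2m$ & $n^{-2/9}$ & $n^{-10/33}$\\
$(2+\eta)m\le k\le cn$ & $n^{-2/9}$ & $(\log n/n)^{1/3}$\\
\hline
\end{tabular}
\end{center}
At $k=2m$, each deletion spent on the tails leaves one removal uncancelled. The best compromise is $s\asymp n^{7/33}$.

\section{Concluding Remarks}

\noindent{\bf The trimming proportion:} Under finite variance, the part of the sample that has to be deleted beyond the outliers is about $1/\{N(m+\log n)\}$, by \eqref{budget}. This tends to zero faster than $1/N$, so most windows need no trimming at all.

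\medskip
\noindent{\bf Computation and tuning:} The set $S_\alpha$ is found by sorting the observations into boxes. It requires $p$, a bound on the $p$-th moment and a bound on the design density. The estimator used for Theorem~\ref{T3} minimises over subsets, and we make no claim that it can be computed quickly.

\medskip
\noindent{\bf Scope:} The rates are exact up to constant factors, and we have not tried to optimise these. The cases $\beta>1$, where local polynomials are the natural smoothers, and $p<2$ are not treated.

\section{Appendix: Proofs}

Besides the inequalities of Chernoff, Hoeffding, Bernstein and Fano, we use the following results. Here $\varepsilon_1,\ldots,\varepsilon_n$ are independent uniform signs.
\begin{itemize}
\item[(R1)] If $Z_1,\ldots,Z_L$ are multinomial counts and the functions $\phi_l\ge0$ are non-decreasing, then $E\prod_l\phi_l(Z_l)\le\prod_lE\phi_l(Z_l)$ (Joag-Dev and Proschan, 1983).
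\item[(R2)] If $\phi$ is $1$-Lipschitz, $\phi(0)=0$ and $T\subset\mathbb R^n$ is bounded, then $E\sup_{z\in T}\sum\varepsilon_i\phi(z_i)\le E\sup_{z\in T}\sum\varepsilon_iz_i$ (Boucheron et al., 2013, Theorem 11.6).
\item[(R3)] If $F$ is convex and $\sqrt V$-Lipschitz in the Euclidean norm, then $P\{F(\varepsilon)>EF(\varepsilon)+y\}\le\exp(-y^2/(8V))$ (Boucheron et al., 2013, Theorem 6.10).
\end{itemize}
Note that (A3) implies $|g|\le1$, $E(e^2\mid X)\le1$ and $E(|e/2|^p\mid X)\le1$.

\medskip
\noindent{\bf Fact A:} {\it There is a fixed family $\mathcal C$ of at most $Cn$ cubes such that every window with $n^{-1/d}\le h\le1$ lies in a member of side at most $6h$. With probability at least $1-1/n$, every such window contains between $cN-C\log n$ and $C(N+\log n)$ of the $X_i$.}

\noindent{\bf Proof of Fact A:} Take the cubes of side $\delta$ or $3\delta$ that have corners in $\delta\mathbb Z^d$ and meet $[0,1]^d$, for dyadic $\delta\in[n^{-1/d}/4,1]$. Each window lies in one of side at most $6h$ and contains one of side at least $h/4$. Apply Chernoff's inequality to each cube.\hfill$\Box$

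\medskip
\noindent{\bf Fact B:} {\it For any numbers $\xi_i$, $|\sum_iK((X_i-x)/h)\xi_i|\le\max_R|\sum_{X_i\in R}\xi_i|$, where $R$ ranges over the axis-parallel rectangles in $W(x,h)$. Rectangles pick out at most $n^{2d}$ non-empty subsets of the sample.}

\noindent{\bf Proof of Fact B:} We have $K_1(z)=\int_0^1\one\{K_1(z)>v\}\,dv$, and the level sets are intervals in $[-1,1]$. So $K$ is a mixture of indicators of rectangles. Intervals pick out at most $n^2$ non-empty subsets in each coordinate.\hfill$\Box$

\medskip
\noindent{\bf Fact C:} {\it The number $h^\beta$ is at least (at most) $r_0$, $r_1$, $r_2$, $a_s$, $b_s$ if and only if it is at least (at most), respectively,}
\[
\sqrt{\frac{\log n}{N}},\qquad\frac mN,\qquad\Big(\frac mN\Big)^q,\qquad\frac1N\Big(\frac n{s+1}\Big)^{1/p},\qquad\theta_s\Big(\frac mN\Big)^q .
\]
This follows by substituting $N=nh^d$.

\begin{lemma}\label{boxes}
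Let $(X_i,U_i)$ be i.i.d., with (A1) and $E(|U|^p\mid X)\le1$. Apply the rule of Section 2 with responses $U_i$.

(i) For every Borel set $W$, the expected number of deleted points with $X_i\in W$ is at most $2n\alpha P(X\in W)$.

(ii) With probability at least $1-1/n$, for all $m$ and after any $m$ replacements, the rule deletes at most $m+C(N\alpha+\log n)$ points from each window with $h\in H_n$.

(iii) For any data, any such window and any $j\le J$, the sum of $|U_i|$ over the retained points in the window with $|U_i|>t_j$ is at most $C(\alpha^{-1/p}+Nu_j^q)$.
\end{lemma}

\begin{proof}
By Markov's inequality, $P(|U|>t_j\mid X)\le u_j$. So the count $Z_B$ of a box of level $j\ge1$ is binomial with mean at most $f_1j$, and
\begin{equation}\label{mgf}
E\exp(Z_B-\kappa_j)\le\exp(2f_1j-4f_1j)\le\exp(-2j).
\end{equation}
Also, the number of level $j$ boxes whose base meets a cube of side $\lambda\le3$ is at most
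\begin{equation}\label{count}
\big(\lambda\lceil(nu_j/j)^{1/d}\rceil+2\big)^d\le C(1+n\lambda^du_j/j).
\end{equation}

(i) A point of level $j\ge1$ is deleted only if at least $\kappa_j$ other points lie in its box. Given the point, this has probability at most $\exp(-2j)$, as in \eqref{mgf}. Hence the probability that point $i$ is deleted, given $X_i$, is at most $\sum_{j\ge0}u_j\exp(-2j)\le2\alpha$.

(ii) Fix $Q\in\mathcal C$, of side $\lambda$. Let $D_Q$ be the number of points in $Q\times\{|y|>t_0\}$, plus the sum of $(Z_B-\kappa_j)_+$ over the boxes of levels $j\ge1$ whose base meets $Q$. These sets are disjoint, and $\exp(z_+)\le1+\exp(z)$. By (R1), \eqref{mgf} and \eqref{count},
\[
\log E\exp(D_Q)\le Cn\lambda^d\alpha+C\sum_{j\ge1}(1+n\lambda^d2^j\alpha)\exp(-2j)\le C(1+n\lambda^d\alpha).
\]
So with probability at least $1-1/n$ we have $D_Q\le C(n\lambda^d\alpha+\log n)$ for all $Q\in\mathcal C$. The quantity $D_Q$ bounds the number of deletions in $Q$, and each replacement raises it by at most one.

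(iii) No point of level $0$ is retained. By \eqref{count}, the window contains at most $C(l+Nu_l)$ retained points of level $l\ge1$, each with $|U_i|\le2u_l^{-1/p}$. Sum over $1\le l\le j$.
\end{proof}

The next lemma is the source of the threshold $2m$. Its first step uses contraction for truncated sums, as do Lugosi and Mendelson (2021) and Oliveira and Resende (2023). In those papers the trimmed points vary with the linear functional, whereas we need one set for all functionals. The last step is randomised rounding (Raghavan and Thompson, 1987).

\begin{lemma}\label{cancel}
Let $\gamma_1,\ldots,\gamma_n\in\mathbb R^L$ satisfy $\sum_i\gamma_{il}^2\le V$ for each $l$, and put $v_i=\varepsilon_i\gamma_i$. With probability at least $1-1/n$ the following holds. For all integers $1\le m\le n$ and $0\le r\le m$, and every set $O$ with $|O|\le m$, there is a set $O'$, disjoint from $O$, with $|O'|\le r$ and
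\[
\Big\|\sum_{i\notin O\cup O'}v_i\Big\|\le\Big(1-\frac rm\Big)\Big\|\sum_{i\in O}v_i\Big\|+C\sqrt{V\log(nL)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the good event.} For $\tau\ge0$ let $\phi_\tau(z)=(z-\tau)_+-(-z-\tau)_+$. This function is odd in $z$ and $1$-Lipschitz in each of $z$ and $\tau$. With $\Lambda$ the unit $\ell_1$ ball of $\mathbb R^L$, put
\[
F_\tau=\sup_{\lambda\in\Lambda}\sum_i\phi_\tau(\langle\lambda,v_i\rangle)=\sup_{\lambda\in\Lambda}\sum_i\varepsilon_i\phi_\tau(\langle\lambda,\gamma_i\rangle).
\]
By (R2), $EF_\tau\le E\|\sum v_i\|\le\sqrt{2V\log(2L)}$. As a function of $\varepsilon$, the last expression for $F_\tau$ is convex. It is $\sqrt V$-Lipschitz because $\sum_i\langle\lambda,\gamma_i\rangle^2\le V$ on $\Lambda$. Moreover $F_\tau=0$ for $\tau\ge\sqrt V$, and $|F_\tau-F_{\tau'}|\le n|\tau-\tau'|$. Applying (R3) at $\tau=l\sqrt V/n$, $0\le l\le n$, we obtain, with probability at least $1-1/n$,
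\[
\sup_{\tau\ge0}F_\tau\le\Gamma:=C\sqrt{V\log(nL)}.
\]
Fix signs for which this holds. Taking $\tau=0$ gives $\|\sum_{i\le n}v_i\|\le\Gamma$.

\emph{Step 2: fractional deletion.} Let $\Omega$ be the set of $w\in[0,1]^n$ that vanish on $O$ and have $\sum w_i\le m$. We claim that
\begin{equation}\label{frac}
\min_{w\in\Omega}\Big\|\sum_{i\in O}v_i+\sum_iw_iv_i\Big\|\le\Gamma .
\end{equation}
By the minimax theorem, it is enough to find for each $\lambda\in\Lambda$ a $w\in\Omega$ with $\sum_Oz_i+\sum w_iz_i\le\Gamma$, where $z_i=\langle\lambda,v_i\rangle$. Write
\[
T(z)=\max_{|B|\le m}\sum_{i\in B}z_i=\min_{\tau\ge0}\Big\{m\tau+\sum_i(z_i-\tau)_+\Big\}.
\]
The minimum is attained at the positive part of the $m$-th largest $z_i$. Let $B$ and $\tau$ attain the maximum and the minimum for the vector $-z$, and let $w$ be the indicator of $B\setminus O$. Then
\[
\sum_{i\in O\cup B}z_i=\sum_{i\in O\setminus B}z_i-T(-z)\le T(z)-T(-z)\le\sum_i\phi_\tau(z_i)\le\Gamma,
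\]
which proves \eqref{frac}.

\emph{Step 3: rounding.} Let $w$ attain \eqref{frac}, and put $w'=(r/m)w$. By convexity,
\[
\Big\|\sum_Ov_i+\sum_iw_i'v_i\Big\|\le(1-r/m)\Big\|\sum_Ov_i\Big\|+\Gamma.
\]
Put each $i$ in $O'$ independently with probability $w_i'$. As $E|O'|\le r$, Markov's inequality gives $P(|O'|\le r)\ge1/(n+1)$. By Hoeffding's inequality, $\|\sum_{O'}v_i-\sum w_i'v_i\|$ exceeds $\sqrt{V\log(2nL)}$ with probability at most $2L(2nL)^{-2}<1/(n+1)$. So some $O'$ with $|O'|\le r$ stays within this bound. Subtracting $\sum_{O\cup O'}v_i$ from $\sum_{i\le n}v_i$ finishes the proof.
\end{proof}

The following two lemmas use standard arguments. The rate $r_0$ is that of Stone (1982), and the couplings are of the kind used by Zhao and Wan (2024) and Li and Neykov (2026).

\begin{lemma}\label{pilot}
If $r_0+r_1\le h^\beta\le c$, there is an estimator $\tilde g$ such that, for every law in $\cS$ and every adversary, $\|\tilde g-g\|_\infty\le Ch^\beta$ with probability at least $1-2/n$.
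\end{lemma}

\begin{proof}
Let $\psi(z)=\max(-3,\min(z,3))$, and let $\tilde g(x)$ be a zero of the non-increasing function $\Psi(y)=\sum_{X_i'\in W(x,h)}\psi(Y_i'-y)$. For $0<\delta\le1$ we have $\psi(e)-\psi(e-\delta)\ge\delta\one\{|e|\le2\}$. Symmetry and Chebyshev's inequality then give $E\{\psi(e-\delta)\mid X\}\le-3\delta/4$. By Facts A and B and Hoeffding's inequality given the covariates, for all $x$,
\[
\Psi(g(x)+h^\beta+\delta)\le\sum_{X_i\in W(x,h)}\psi(e_i-\delta)+6m\le-c\delta N+C\sqrt{N\log n}+6m .
\]
By Fact C this is negative when $\delta$ is a large constant multiple of $h^\beta$. In the same way $\Psi(g(x)-h^\beta-\delta)>0$.
\end{proof}

\begin{lemma}\label{info}
For $m\le cn$, we have $R_n^*(m;\cS)\gtrsim r_0+r_1$ and $R_n^*(m;\cP)\gtrsim r_0+r_2$.
\end{lemma}

\begin{proof}
Let $X$ be uniform, and consider bumps $\varphi(x)=(\delta-\|x-x_0\|^\beta)_+$ with $\delta\le1/2$. These satisfy (A2). Gaussian errors with $E|e|^p=2^{-p}$ give laws in $\cS$.

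There are $L\ge c\delta^{-d/\beta}$ bumps with disjoint supports. The Kullback--Leibler divergence between any two of the corresponding samples is at most $Cn\delta^{2+d/\beta}$. This is at most $\frac14\log L$ when $\delta$ is a small multiple of $r_0$. By Fano's inequality, every estimator has error at least $\delta/2$ with probability at least $1/2$ under one of these laws.

Next suppose that samples with $g=\varphi$ and $g=0$ can be coupled so that the expected number of differing pairs is at most $m/10$. With probability at least $0.9$, the adversary can then turn the first sample into the second. So under one of the two laws the error is at least $\delta/2$ with probability at least $0.45$.

For Gaussian errors, the maximal coupling of the responses gives an expected number at most $Cn\delta^{1+d/\beta}$, which permits $\delta=cr_1$. In $\cP$, compare $Y\equiv0$ with the law in which $Y=t:=\delta^{-1/(p-1)}$ with conditional probability $\varphi(X)/t$, and $Y=0$ otherwise. This law satisfies (A3). The expected number of non-zero responses is at most $Cn\delta^{1/q+d/\beta}$, which permits $\delta=cr_2$.
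\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}:}
A replacement raises the total excess of the boxes by at most one. So (i) follows from Lemma~\ref{boxes}(i).

For (ii), consider the at most $1+\log_2n$ indices $j$ with $1/n\le u_j\le1$, and put $\xi_{ij}=e_i\one\{|Y_i|\le t_j\}$. Then $|\xi_{ij}|\le2t_j$ and $E(\xi_{ij}^2\mid X_i)\le1$. By H\"older's inequality,
\[
|E(\xi_{ij}\mid X_i)|=|E(e_i\one\{|Y_i|>t_j\}\mid X_i)|\le2u_j^q .
\]
Apply Bernstein's inequality given the covariates. With probability at least $1-1/n$, for all these $j$ and all rectangles $R$,
\begin{equation}\label{bern}
\Big|\sum_{X_i\in R}\xi_{ij}\Big|\le2n_Ru_j^q+C\big(\sqrt{n_R\log n}+t_j\log n\big),
\end{equation}
where $n_R$ is the number of $X_i$ in $R$. We work on this event and those of Fact A and Lemma~\ref{boxes}(ii).

Fix $x$, $h$, $m$ and the replacements. Let $j$ be the first index with $u_j\ge(m+\log n)/N$, and write $u=u_j$, $t=t_j$ and $K_i=K((X_i'-x)/h)$. Then
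\[
1/n\le u\le\max\{\alpha,2(m+\log n)/N\}\le1,
\]
so $t\ge1$. The window $W(x,h/2)$ contains a number of clean covariates of order $N$. At most $2m+C(N\alpha+\log n)$ of them are replaced or deleted. When $\alpha$ and $m/N$ are small enough, this gives $\sum_{S_\alpha}K_i\ge cN$. Therefore
\[
|\hat g_{\alpha,h}(x)-g(x)|\le h^\beta+\frac CN\Big|\sum_{i\in S_\alpha}K_i\{Y_i'-g(X_i')\}\Big| .
\]
The terms with $|Y_i'|>t$ contribute at most $C(\alpha^{-1/p}+Nu^q)$ to the sum, by Lemma~\ref{boxes}(iii). The sum of the remaining terms differs from $\sum_{i\le n}K((X_i-x)/h)\xi_{ij}$ by at most $3m+C(N\alpha+\log n)\le CNu$ terms, each at most $2t$ in absolute value. That difference is at most $CNu^q$. Finally, Fact B, \eqref{bern} and $t\log n\le Nu^q$ give
\[
\Big|\sum_{i\le n}K((X_i-x)/h)\xi_{ij}\Big|\le C\big(Nu^q+\sqrt{N\log n}\big).
\]
Since $q\ge1/2$, we have $u^q\le\alpha^q+2(m/N)^q+2\sqrt{\log n/N}$, and (ii) follows.\hfill$\Box$

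\bigskip
\noindent{\bf Proof of Theorem \ref{T3}:}
The statement about $R_n^*$ follows from Lemmas~\ref{pilot} and~\ref{info}.

\medskip
\emph{Upper bound.} Fix $0\le s\le k-m$, and put
\[
h^\beta=r_0+r_1+a_s+b_s,\qquad\alpha=\min\Big\{\frac{s+1}{20n},\frac1N\Big\},\qquad r=\min(m,k-m-s).
\]
Since $m\le cn$ and $n$ is large, $h^\beta$ is below any prescribed constant and $h\in H_n$. We first show that a good set $S^\circ$ exists with probability at least $0.9-C/n$. In this part all windows have half-width $h$.

Apply the rule to the unobserved pairs $(X_i,U_i)$, where $U_i=e_i/2$. Let $j$ be the first index with $u_j\ge\log n/N$. Then $u_j\le2\log n/N$ and $t_j^p\le N/\log n$. Let $G=\{i:|U_i|\le t_j\}$, and let $I$ be the set of deleted indices outside $G$. By Lemma~\ref{boxes}(i) and Markov's inequality, $|I|\le s$ with probability at least $0.9$. By Lemma~\ref{boxes}(ii), each window contains at most $C\log n$ points of $I$. By Lemma~\ref{boxes}(iii) and Fact C, in each window $W$,
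\begin{equation}\label{large}
\sum_{i\notin G\cup I,\ X_i\in W}|e_i|\le C(\alpha^{-1/p}+Nu_j^q)\le CNh^\beta .
\end{equation}
The variables $|U_i|^p\one\{i\in G\}$ lie in $[0,N/\log n]$ and have conditional mean at most $1$. Chernoff's inequality on the cubes of $\mathcal C$ shows that, with probability at least $1-1/n$, every window has
\begin{equation}\label{pmom}
\sum_{i\in G,\ X_i\in W}|e_i|^p\le CN .
\end{equation}
By Fact A and $e_i^2\le1+|e_i|^p$, the same bound holds for the sum of squares.

Given all the $X_i$ and $|e_i|$, the signs of the errors are independent and uniform. Apply Lemma~\ref{cancel} to the vectors
\[
v_i=e_i\one\{i\in G\}\big(\one\{X_i\in R\}\big)_R,
\]
where $R$ runs over the rectangles that lie in a window, one for each subset picked out. Here $L\le n^{2d}$ and $V\le CN$. For the set $O$ of replaced indices, H\"older's inequality and \eqref{pmom} give $\|\sum_Ov_i\|\le Cm^qN^{1/p}$. Also $1-r/m=\theta_s$. So there is a set $O'$ with $|O'|\le r$ and
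\begin{equation}\label{small}
\Big\|\sum_{i\notin O\cup O'}v_i\Big\|\le C\big(\theta_sm^qN^{1/p}+\sqrt{N\log n}\big)\le CNh^\beta .
\end{equation}
If $m=0$, we obtain \eqref{small} from the lemma with $O=\emptyset$ and $r=0$.

Let $S^\circ$ be the complement of $O\cup O'\cup I$. It omits at most $m+r+s\le k$ indices and contains only unaltered observations. Each window loses at most $2m+C\log n$ clean points, and $m\le Nh^\beta$. So the denominator in \eqref{est} is at least $cN$. Now \eqref{large}, \eqref{small} and Fact B give $\|\hat g_{S^\circ,h}-g\|_\infty\le Ch^\beta$.

To obtain an estimator, let $S$ minimise $\|\hat g_{S,h}-\tilde g\|_\infty$ over $|S|\ge n-k$, with $\tilde g$ from Lemma~\ref{pilot}. With probability at least $3/4$,
\[
\|\hat g_{S,h}-g\|_\infty\le\|\hat g_{S^\circ,h}-g\|_\infty+2\|\tilde g-g\|_\infty\le Ch^\beta .
\]
Minimising over $s$ gives the upper bound.

\medskip
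\emph{Lower bound.} Let $\rho=\min_s\max(a_s,b_s)$. By Lemma~\ref{info} we may assume $\rho\ge r_0+r_1$. We construct one law and one adversary for which, with probability at least $1/2$, every $S$ with $|S|\ge n-k$ and every $h\in H_n$ give error at least $c\rho$.

Put $h_0=\rho^{1/\beta}$ and $N_0=nh_0^d$. As $\rho\le a_0+r_2$ is small, $h_0\in H_n$. Fact C gives
\begin{equation}\label{rho}
N_0\rho^2\ge\log n,\qquad N_0\ge m/\rho\ge2m .
\end{equation}
Let $s$ be the largest index in $\{0,\ldots,k-m\}$ with $a_s\ge\rho$, and let $s=-1$ if there is none. Take $X$ uniform and
\[
g(x)=\operatorname{dist}\big(x_1,\ h_0\mathbb Z\cup[\tfrac12,\infty)\big)^\beta,
\]
where $x_1$ is the first coordinate. The error is zero except in the two regions below. In those regions $g=0$, and $e=\pm\pi^{-1/p}$ with probability $\pi/2$ each and $e=0$ otherwise, for a value of $\pi$ that depends on the region. We call the non-zero errors \emph{spikes}. The resulting law is in $\cS$.

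\emph{First region, used if $s\ge0$.} On $\{5/8\le x_1<3/4\}$ take $\pi=400(s+1)/n$. By Fact C and \eqref{rho},
\[
n/(s+1)\ge(N_0\rho)^p\ge(N_0\rho)^2\ge N_0\log n .
\]
So these spikes have height at least $N_0\rho/20$, and $\pi N_0\le400/\log n$. Their number is binomial with mean $50(s+1)$. Call one of them isolated if no other spike is within distance $h_0$. The expected number that are not isolated is at most $50(s+1)2^d\pi N_0$. By the inequalities of Chernoff and Markov, for large $n$ there are at least $s+1$ isolated spikes with probability at least $0.9$.

\emph{Second region, used if $s<k-m$.} Here $a_{s+1}<\rho$, so $b_{s+1}\ge\rho$. With $\theta=\theta_{s+1}$, Fact C gives $\theta(m/N_0)^q\ge\rho$. Since $q\ge1/2$, \eqref{rho} implies $\theta\sqrt m\ge\sqrt{\log n}\ge20$ for large $n$. On a cube $Q$ of side $h_0$ in $\{x_1\ge7/8\}$ take $\pi=2(m-5\sqrt m)/N_0\in(0,1]$. By Chebyshev's inequality, with probability at least $0.9$ the cube contains at most $m$ positive spikes and at least $m-10\sqrt m$ negative spikes.

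We work on these events and that of Fact A. The adversary replaces exactly $m$ points: all positive spikes in $Q$, and as many points with $x_1\le1/2$ as are needed to make up the number. It moves them to the corner $(1,\ldots,1)$. As in Theorem~\ref{BP}, it gives them a response so large that the error exceeds $1$ if any of them is retained. So we may assume that $S$ omits all of them. There are three cases.

\emph{Case 1: $h\ge h_0$.} Choose at least $ch^{-d}$ points $x$ with $x_1\in h_0\mathbb Z\cap[1/8,3/8]$ whose windows $W(x,h/2)$ are disjoint. At each of them $g(x)=0$, and all responses in $W(x,h)$ are non-negative. The part of $W(x,h/2)$ where $g\ge\rho/4$ contains at least $c(h/h_0)^d$ disjoint cubes of side $h_0/5$. By Fact A it contains at least $cN$ clean points. One of these windows loses at most $Ckh^d$ points, which is less than half of that number when $k/n$ is small. At its centre, $\hat g_{S,h}(x)\ge c\rho$.

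\emph{Case 2: $h<h_0$ and an isolated spike is retained.} Let $x$ be its covariate. All other retained responses in $W(x,h)$ are zero, and the denominator is at most $CN_0$. So $|\hat g_{S,h}(x)|\ge c\rho$, while $g(x)=0$.

\emph{Case 3: $h<h_0$ and no isolated spike is retained.} Then $m+s+1\le k$, so the second region is in use. At most $k-m-s-1$ of its negative spikes are deleted. The number retained is at least
\[
m-10\sqrt m-(k-m-s-1)=\theta m-10\sqrt m\ge\theta m/2 .
\]
Divide $Q$ into at most $(2h_0/h)^d$ cubes of side at most $h$. One of them contains at least $c\theta mN/N_0$ retained negative spikes, each of height at least $(N_0/(2m))^{1/p}$. Let $x$ be its centre. Then $g(x)=0$, no retained response in $W(x,h)$ is positive, and the denominator is at most $CN$. Hence $|\hat g_{S,h}(x)|\ge c\theta(m/N_0)^q\ge c\rho$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{T2}:}
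Lemma~\ref{info} gives the lower bound $r_0+r_2$ for all estimators. Since $\cS\subset\cP$ and $a_s\ge a_{k-m}$ for $s\le k-m$, Theorem~\ref{T3} gives $R_n(k,m;\cP)\gtrsim a_{k-m}$.

For the upper bound, take $h^\beta=r_0+r_2+a_{k-m}$ and $\alpha=\min\{(k-m+1)/(20n),1/N\}$. Use $S_\alpha$ if it omits at most $k$ points, and the whole sample otherwise. By Theorem~\ref{T1}(i) and Markov's inequality, the second alternative has probability at most $1/10$. By Fact C, $(m/N)^q\le h^\beta$ is small, so Theorem~\ref{T1}(ii) applies. Every term in its bound is at most $Ch^\beta$, by Fact C and $N^{-q}\le N^{-1/2}$. The choices $h^\beta=r_0+r_2$ and $\alpha=1/N$, with no limit on deletions, give the upper bound on $R_n^*(m;\cP)$ in the same way.\hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Ben-Hamou, A., \& Guyader, A. (2023). On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.

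Boente, G., \& Fraiman, R. (1994). Local L-estimators for nonparametric regression under dependence. \emph{Journal of Nonparametric Statistics}, 4, 91--101.

Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration inequalities}. Oxford University Press.

Chen, X., \& Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics}, 188, 447--465.

Dhar, S. S., Jha, P., \& Rakhshit, P. (2019). The trimmed mean in non-parametric regression function estimation. arXiv:1909.10734.

Diakonikolas, I., \& Kane, D. M. (2023). \emph{Algorithmic high-dimensional robust statistics}. Cambridge University Press.

Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P., \& Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

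Dunagan, J., \& Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68, 335--373.

Einmahl, U., \& Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{The Annals of Statistics}, 33, 1380--1403.

H\"ardle, W. (1984). Robust regression function estimation. \emph{Journal of Multivariate Analysis}, 14, 169--180.

Joag-Dev, K., \& Proschan, F. (1983). Negative association of random variables with applications. \emph{The Annals of Statistics}, 11, 286--295.

Li, Y., \& Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Lovas, A., \& Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Lugosi, G., \& Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{The Annals of Statistics}, 49, 393--410.

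Moradi, P., Akbarinodehi, H., \& Maddah-Ali, M. A. (2025). Adversarial robustness of nonparametric regression. arXiv:2505.17356.

Nadaraya, E. A. (1964). On estimating regression. \emph{Theory of Probability and Its Applications}, 9, 141--142.

Novikov, G., Steurer, D., \& Tiegel, S. (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.

Oliveira, R. I., \& Resende, L. (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

Raghavan, P., \& Thompson, C. D. (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7, 365--374.

Steinhardt, J., Charikar, M., \& Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Innovations in Theoretical Computer Science}. arXiv:1703.04940.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{The Annals of Statistics}, 10, 1040--1053.

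Watson, G. S. (1964). Smooth regression analysis. \emph{Sankhy\=a, Series A}, 26, 359--372.

Zhao, P., \& Wan, Z. (2024). Robust nonparametric regression under poisoning attack. \emph{Proceedings of the AAAI Conference on Artificial Intelligence}. arXiv:2305.16771.

\endgroup
\end{document}
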